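\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Nearly affine maximizers on fine type spaces]{Incentive compatible outcome functions on fine type spaces are nearly affine maximizers where they take three values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lin and Tran showed that a two-player incentive compatible outcome function on a finite type space becomes an affine maximizer once the types of one player are moved. We bound how far they have to move. Suppose that the type spaces, finite or not, are $\delta$-dense in a tropical ball of radius $R\ge 2\cdot10^6\delta$, and that the outcome function takes at least three values on the ball of radius $R/2$. Then on the smaller ball it is exactly an affine maximizer after one player's types are moved by $O(\delta)$ divided by her weight. If every outcome occurs in the smaller ball, this holds up to distance $O(\delta)$ from the boundary of the larger one. For more players, the same is true with an $O(\delta)$ perturbation that depends jointly on the types of all players but one. The constants do not depend on the numbers of players and outcomes. Examples show that the order of the error is optimal, and that with three players one cannot always perturb each type space separately.
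\end{abstract}

\maketitle

\section{Introduction}

A mechanism chooses one of $m$ outcomes from the reports of $n$ players, and charges each player a payment. Player $i$ has a private \emph{type} $t^i\in\R^m$, whose coordinate $t^i_a$ is her value for outcome $a$. The designer knows only that $t^i$ lies in a \emph{type space} $\calT^i$. An outcome function $g:\calT=\calT^1\times\dots\times\calT^n\to[m]$ is \emph{incentive compatible} (IC) if some payments make truthful reporting a dominant strategy. The basic examples are the \emph{affine maximizers}, which choose a largest coordinate of $\alpha_1t^1+\dots+\alpha_nt^n+\gamma$. Here $\gamma\in\R^m$ is an offset, and the \emph{weights} $\alpha_i$ are nonnegative and normalized to have sum $1$.

By Roberts' Theorem \cite{Roberts}, there are no other onto IC outcome functions when $m\ge3$ and every $\calT^i$ is $\R^m$. Carbajal, McLennan and Tourky \cite{CMT} extended this to certain flexible domains, and Mishra and Sen \cite{MS} to neutral outcome functions on open boxes. The theorem fails for two outcomes \cite{MM}, and for general outcome functions on bounded boxes \cite[\S2.1]{MS}. On discrete type spaces, IC outcome functions have been described through tropical covectors \cite{CT} and, in some settings, through weak monotonicity \cite{MuS}. These descriptions treat one player at a time. One cannot simply pass to a continuous domain either, because IC mechanisms need not extend to the convex hull of a discrete type space \cite{LF}.

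Lin and Tran \cite{LT} posed the \emph{perturbed Roberts' problem}: does a slight change of the type space turn a given IC outcome function into an affine maximizer? Their main result \cite[Theorem 1.1]{LT} says that if $g$ is IC on a finite space $\calT^1\times\calT^2$, then $g$ is an affine maximizer on $\calT^1\times\calS^2$ for some $\calS^2$. They compare type spaces through their sets of IC outcome functions, and show that in those terms the theorem extends neither to three players nor to a constraint on $\calS^2$. They also ask what happens on continuous type spaces.

The theorem of Lin and Tran does not say that $\calS^2$ is close to $\calT^2$. Its proof takes $\calS^2$ to be the negated prices offered to player 1, and does not use the incentives of player 2. We use the incentives of both players to show that, on a fine type space and in the presence of three outcomes, the perturbation is controlled by the mesh of the type space. In this metric form, the result covers infinite type spaces and has a version for any number of players.

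We measure distance by the tropical seminorm $\|x\|=\max_ax_a-\min_ax_a$. Let $\calT^i_r$ consist of the types in $\calT^i$ of norm at most $r$, and put $\calT_r=\calT^1_r\times\dots\times\calT^n_r$. Say that $\calT^i$ is \emph{bounded} if $\calT^i=\calT^i_r$ for some $r<\infty$. Say that it is \emph{$\delta$-dense up to $R$} if every $x\in\R^m$ with $\|x\|\le R$ is within distance $\delta$ of a type in $\calT^i$. For instance, the grid $\{0,1,\dots,N\}^m$ is $1$-dense up to $N$, and $\Z^m$ is $1$-dense up to $\infty$. Throughout the paper,
\[ C=10^6. \]
We have not tried to optimize this constant. Our hypothesis is the following.

\medskip
\noindent\textbf{Hypothesis (H).} The outcome function $g$ is IC, $\delta>0$, every $\calT^i$ is $\delta$-dense up to $R$, and one of the following holds.
\begin{enumerate}
\item[(H1)] $R<\infty$, $\ R/2\le r\le R-C\delta$, and $g(\calT_r)=g(\calT_{R/2})$ is a set of at least three outcomes.
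\item[(H2)] $R=r=\infty$, $\ m\ge3$, and $g$ is onto.
\end{enumerate}
\medskip

Suppose $R\ge2C\delta$. For $r=R/2$, condition (H1) asks only that $g$ take three values on $\calT_{R/2}$. If all $m\ge3$ outcomes occur there, one may take $r=R-C\delta$.

\begin{theorem}[Two players, one fixed type space, small perturbation]\label{thm:main}
Let $n=2$ and assume \textup{(H)}. There are weights $\alpha_1,\alpha_2$, both positive in case \textup{(H1)}, and $\gamma\in\R^m$ with the following properties. They hold for either numbering of the players in which $\alpha_2>0$.
\begin{enumerate}[\upshape(a)]
\item There is a map $\sigma:\calT^2_r\to\R^m$ such that for all $(t^1,t^2)\in\calT_r$,
\begin{gather}
g(t^1,t^2)\in\argmax\big(\alpha_1t^1+\alpha_2\sigma(t^2)+\gamma\big),\label{eq:exact}\\
\alpha_2\,\|\sigma(t^2)-t^2\|\le C\delta.\label{eq:close}
\end{gather}
\item If $\calT^1$ is bounded, there is a map $\sigma:\calT^2\to\R^m$ such that \eqref{eq:exact} holds on all of $\calT$, and \eqref{eq:close} holds for every $t^2\in\calT^2_r$ with $\|\alpha_2t^2+\gamma\|\le\alpha_1r-C\delta$.
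\end{enumerate}
\end{theorem}

Condition \eqref{eq:exact} says that $g$ is an affine maximizer once the types $t^2$ are replaced by the family $\calS^2=(\sigma(t^2))$. By part (a), on $\calT_r$ it is enough to move each type of the player with the larger weight by at most $2C\delta$. Thus an onto IC outcome function on $\Z^m\times\Z^m$, with $m\ge3$, becomes an affine maximizer after the types of one player move by an absolute constant.

Part (b) takes a simple form when $g$ is \emph{unanimous}, meaning that $g(t)=a$ whenever every player values $a$ strictly above all other outcomes.

\begin{corollary}[Two players, whole type space]\label{cor:whole}
Let $g$ be IC on a product $\calT^1\times\calT^2$ of bounded type spaces. Then there are positive weights, an offset $\gamma$ and a map $\sigma:\calT^2\to\R^m$ such that \eqref{eq:exact} holds on all of $\calT$. Suppose also that $m\ge3$, that $g$ is unanimous, and that both spaces are $\delta$-dense up to $R$, with $\delta>0$. Then, after possibly exchanging the players, one can require in addition that \eqref{eq:close} hold whenever $\|t^2\|\le R-5C\delta$.
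\end{corollary}

For finite spaces the first assertion is the theorem of Lin and Tran, and their argument proves it for bounded spaces too. The second assertion is new. Our next result treats any number of players.

\begin{theorem}[Any number of players, one fixed type space]\label{thm:many}
Let $n\ge2$ and assume \textup{(H)}. There are weights $\alpha_1,\dots,\alpha_n$, all positive in case \textup{(H1)}, and $\gamma\in\R^m$ such that $W(t)=\sum_j\alpha_jt^j+\gamma$ has the following properties.
\begin{enumerate}[\upshape(a)]
\item For all $t\in\calT_r$, we have $W(t)_{g(t)}\ge\max_bW(t)_b-10^5\delta$.
\item For each player $i$ there is a map $\xi:\prod_{j\ne i}\calT^j_r\to\R^m$ such that for all $t\in\calT_r$,
\[ g(t)\in\argmax\big(W(t)+\xi(t^{-i})\big)\qquad\text{and}\qquad\|\xi(t^{-i})\|\le C\delta. \]
\end{enumerate}
\end{theorem}

The bounds do not depend on $n$, $m$, $R$ or the number of types. Letting $\delta\to0$ in case (H2) recovers Roberts' Theorem; see Remark \ref{rem:roberts}.

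Our last theorem shows the limits of these results. Call $\max_bW(t)_b-W(t)_{g(t)}$ the \emph{loss} at $t$. Let $D(g,\rho)$ be the infimum, over all weights and offsets, of the supremum of the loss on $\calT_\rho$. If \eqref{eq:exact} and \eqref{eq:close} hold on $\calT_\rho$, then $D(g,\rho)\le C\delta$. So lower bounds on $D$ are obstructions to both theorems above.

\begin{theorem}\label{thm:sharp}
Let $m\ge3$. In \textup{(i)--(v)}, let $n=2$ and $\calT^1=\calT^2=\{0,\dots,N\}^m$ with $N\ge6$, so that one can take $\delta=1$ and $R=N$.
\begin{enumerate}[\upshape(i)]
\item An error of order $\delta$ is needed: some unanimous IC $g$ has $D(g,N/2)\ge1/10$.
\item The factor $\alpha_2$ in \eqref{eq:close} is needed: for some unanimous IC $g$, every $\sigma$ that satisfies \eqref{eq:exact} on $\calT_{N/2}$ with $\alpha_2>0$ moves some type by at least $N/4-1$.
\item Three outcomes are needed: some IC $g$ with two values has $D(g,N/2)\ge(N-3)/8$.
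\item One cannot take $r=R$ in \textup{(H1)}: some unanimous IC $g$ has $D(g,N)\ge(N-5)/6$.
\item The fraction $1/2$ in \textup{(H1)} cannot be increased: let $m=3$ and $1/2<\theta<1$. There is $c>0$ such that for all large $N$, some IC $g$ takes all three values on $\calT_{\theta N}$ and has $D(g,(1-c)N)\ge cN$.
\item With three players, separate perturbations do not suffice: some unanimous IC $g$ on $(\Z^m)^3$ has no representation $g(t)\in\argmax(\sum_i\alpha_i\sigma^i(t^i)+\gamma)$ in which the displacements $\|\sigma^i(t^i)-t^i\|$ are bounded.
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{thm:many} starts from the method of Roberts, as presented by Lavi, Mu'alem and Nisan \cite{LMN}. That method records the value differences at which one outcome defeats another, and uses a third outcome to show that they add. The ideas of raising a pair of outcomes above the rest, and of recentering at a profile where all outcomes tie, appear in \cite{CMT,MS}. On a discrete type space, additivity holds only up to an error of order $\delta$, and on a bounded one only inside a small cube. We obtain weights from this by the theorem of Kalton and J.~W.~Roberts \cite{KR} on nearly additive set functions, which is why our constant is independent of $n$. A doubling argument then carries the estimate from the small cube almost to the boundary. Finally, we show that the actual prices can be taken close to those of the affine maximizer. The substitution of prices for types, due to Lin and Tran, then turns the approximate representation into an exact one.

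Section \ref{sec:background} recalls definitions and the results that we quote. Section \ref{sec:dense} develops the estimates for one player and for several players. Section \ref{sec:proofs} proves the results stated above, and Section \ref{sec:summary} lists some open questions.

\medskip\noindent
\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, and $e_a$ for the unit vectors of $\R^m$. For $x\in\R^m$, put $x_{ab}=x_a-x_b$, and let $\argmax x$ be the set of indices of the largest coordinates of $x$. A \emph{profile} is a point $x=(x^1,\dots,x^n)$ of $(\R^m)^n$, and $x^{-i}$ omits its $i$-th entry. For a profile we put
\[ x_a=(x^1_a,\dots,x^n_a)\in\R^n,\qquad x_{ab}=x_a-x_b\in\R^n,\qquad \|x\|=\max_i\|x^i\|=\max_{a,b}|x_{ab}|, \]
where $|\cdot|$ is the supremum norm on $\R^n$. Inequalities between vectors, strict or not, are meant in every coordinate. In expressions involving $\R^n$, a scalar $s$ stands for $(s,\dots,s)$. We write $\min v$ and $\max v$ for the extreme coordinates of $v$, and $v^+,v^-\ge0$ for its positive and negative parts. The indicator vector of $I\subseteq[n]$ is $\one_I$.

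\section{Background}\label{sec:background}

\subsection{Background on mechanism design}

A type space is a nonempty indexed family of vectors in $\R^m$, so the same vector may occur more than once. An outcome function $g$ is IC if there are payments $P_i:\calT\to\R$ with
\[ t^i_{g(t)}-P_i(t)\ge t^i_{g(s^i,t^{-i})}-P_i(s^i,t^{-i})\qquad\text{for all } i\in[n],\ t\in\calT,\ s^i\in\calT^i. \]
It is an affine maximizer if $g(t)\in\argmax(\sum_i\alpha_it^i+\gamma)$ for all $t$. Ties may be broken arbitrarily, as in \cite[Lemma 3.8]{LT}. The weights in \cite{LT} are positive, and so are ours in case (H1). In case (H2) zero weights must be allowed, since $g$ may be a dictatorship.

Let $h$ be a single-player outcome function with range $H$, and let $H\subseteq B\subseteq[m]$. A price vector $p\in\R^B$ \emph{supports} $h$ if
\[ t_{h(t)}-p_{h(t)}\ge t_b-p_b\qquad\text{for all types $t$ and all } b\in B. \]
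The next two lemmas are the standard taxation principle and Roberts' positive association of differences; see \cite{Roberts,Vohra}.

\begin{lemma}\label{lem:tax}
Let $g$ be IC, fix $i$ and $t^{-i}$, and let $H$ be the range of $h=g(\cdot,t^{-i})$. Then some $p\in\R^H$ supports $h$. If $\calT^i$ is bounded, then some $p\in\R^m$ supports $h$.
\end{lemma}

\begin{proof}
Two reports with the same outcome $a$ must carry the same payment. Call it $p_a$. The IC inequalities say that $p$ supports $h$. If $\calT^i$ is bounded, give each outcome outside $H$ the price $\min_{a\in H}p_a+\sup_{t\in\calT^i}\|t\|$.
\end{proof}

\begin{lemma}\label{lem:pad}
Let $g$ be IC, let $s,t\in\calT$, and let $g(t)=a$. Suppose that for each $i$, either $s^i$ and $t^i$ are the same entry of $\calT^i$, or $s^i_{ab}>t^i_{ab}$ for all $b\ne a$. Then $g(s)=a$.
\end{lemma}

\begin{proof}
Pass from $t$ to $s$ one player at a time. If the move of player $i$ changed the outcome from $a$ to $b$, her prices would satisfy $t^i_{ab}\ge p_a-p_b\ge s^i_{ab}$, contrary to the assumption.
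\end{proof}

\subsection{Three classical theorems}

We use Rochet's criterion in its form for finitely many outcomes; see also \cite{Vohra}.

\begin{theorem}[\cite{Rochet}]\label{thm:rochet}
A single-player outcome function $h$ is IC if and only if $\sum_{j=1}^kt(j)_{a_ja_{j+1}}\ge0$ for all types $t(1),\dots,t(k)$ with distinct outcomes $a_j=h(t(j))$, where $a_{k+1}=a_1$.
\end{theorem}

\begin{theorem}[\cite{KKM}]\label{thm:kkm}
Let $K_1,\dots,K_m$ be closed subsets of the simplex $\{\lambda\in\R^m:\lambda\ge0,\ \sum_a\lambda_a=1\}$. If every $\lambda$ in the simplex lies in some $K_a$ with $\lambda_a>0$, then the sets $K_a$ have a common point.
\end{theorem}

\begin{theorem}[\cite{KR}]\label{thm:kr}
Let $\nu$ be a real function on the subsets of $[n]$ such that $\nu(\emptyset)=0$ and $|\nu(I\cup J)-\nu(I)-\nu(J)|\le\varepsilon$ for all disjoint $I,J$. Then there is $\mu\in\R^n$ with $|\nu(I)-\mu\cdot\one_I|\le45\varepsilon$ for all $I\subseteq[n]$.
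\end{theorem}

\section{Dense type spaces and incentive compatible outcome functions}\label{sec:dense}

This section has two main results. Proposition \ref{prop:price} shows that prices which nearly support a single-player IC outcome function are close to prices which support it exactly. Proposition \ref{prop:cover} constructs the weights and the offset.

\subsection{Single-player case}

\begin{proposition}\label{prop:price}
Let $\calT$ be a single-player type space that is $\delta$-dense up to $R$, where $0<\delta\le r\le R\le\infty$. Let $h:\calT_r\to[m]$ have range $H$ and be supported by $p\in\R^H$. Suppose that $x\in\R^m$ and $\varepsilon\ge0$ satisfy
\begin{equation}\label{eq:nearprice}
t_{h(t)}-x_{h(t)}\ge t_b-x_b-\varepsilon\qquad\text{for all } t\in\calT_r,\ b\in[m].
\end{equation}
Then $p$ extends to a vector in $\R^m$ that supports $h$ and satisfies $\|p-x\|\le2\varepsilon+6\delta$. If $\|x\|\le r-\varepsilon-3\delta$, then $H=[m]$.
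\end{proposition}

\begin{proof}
Add constants to $p$ and $x$ so that each has minimum $0$, say $p_o=0$ and $x_{o'}=0$. If $h(t)=a$, then
\begin{equation}\label{eq:upper}
p_a\le t_{ao}\le r\qquad\text{and}\qquad x_a\le t_{ao'}+\varepsilon\le r+\varepsilon.
\end{equation}
For $a\in[m]$ and $0\le s\le r-\delta$, choose a type $\tau(a,s)$ within $\delta$ of $se_a$. It lies in $\calT_r$, and $s-\delta\le\tau(a,s)_{ab}\le s+\delta$ for all $b\ne a$.

First we show that $x_a\le p_a+\varepsilon+3\delta$ for $a\in H$. If $p_a>r-3\delta$, this follows from $x_a\le r+\varepsilon$. Otherwise let $t=\tau(a,p_a+2\delta)$. Then $t_{ab}>p_a\ge p_a-p_b$ for all $b\in H\setminus\{a\}$. So $h(t)=a$, and \eqref{eq:upper} gives the claim.

Next let $a\in[m]$ satisfy $x_a\le r-\varepsilon-3\delta$, and let $t=\tau(a,x_a+\varepsilon+2\delta)$. Then $t_{ab}>x_a-x_b+\varepsilon$ for all $b\ne a$, so \eqref{eq:nearprice} forces $h(t)=a$. Hence $a\in H$, which proves the last assertion. Also \eqref{eq:upper} gives $p_a\le x_a+\varepsilon+3\delta$. This inequality holds for the remaining $a\in H$ as well, because $p_a\le r$.

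Finally let $a\notin H$. We have just seen that $x_a>r-\varepsilon-3\delta$, so $r$ is finite. Put $p_a=\max(x_a,r)$. Then $t_a-p_a\le t_o=t_o-p_o$ for all $t\in\calT_r$, so the extended vector supports $h$. Now $|p_a-x_a|\le\varepsilon+3\delta$ for every $a\in[m]$, and the bound follows.
\end{proof}

\subsection{Multi-player case}

The first lemma says that, up to an error of order $\delta$, the choice between two outcomes does not depend on the values of the others. It is a discrete form of \cite[Proposition 1]{MS}.

\begin{lemma}\label{lem:sep}
Let $g$ be IC, and let every $\calT^i$ be $\delta$-dense up to $R<\infty$, with $\delta>0$. If $s,t\in\calT_{R-2\delta}$ and $g(t)=a\ne b=g(s)$, then $\min(s_{ab}-t_{ab})\le2\delta$.
\end{lemma}

\begin{proof}
Suppose not, and put $v=(s_{ab}+t_{ab})/2$. Then $t_{ab}+\delta<v<s_{ab}-\delta$ and $|v|\le R$. Define a profile $z$ by
\[ z_a=R-v^-,\qquad z_b=R-v^+,\qquad z_c=0\quad(c\ne a,b). \]
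We have $\|z\|\le R$ and $z_{ab}=v$. Choose $u\in\calT$ with $\|u-z\|\le\delta$. Then $u_{ab}\ge v-\delta>t_{ab}$. For $c\ne a,b$, we have both $t_{ac}\le R-2\delta$ and $t_{ac}=t_{ab}+t_{bc}\le v+R-2\delta$. Hence $t_{ac}\le z_{ac}-2\delta<u_{ac}$. By Lemma \ref{lem:pad}, $g(u)=a$. The same argument with $(s,b,a,-v)$ in place of $(t,a,b,v)$ gives $g(u)=b$, a contradiction.
\end{proof}

The next lemma transfers Theorem \ref{thm:kr} from the vertices of a cube to the solid cube. Transfers of this kind are known \cite{KR,BK}. We give a proof because we need nonnegative coefficients with sum $1$.

\begin{lemma}\label{lem:stable}
Let $\ell>0$ and $Q=[-\ell,\ell]^n$. Let $F:Q\to\R$ be nondecreasing in each coordinate, with $F(s,\dots,s)=s$ for $0\le s\le\ell$. Suppose that
\[ |F(u+v)-F(u)-F(v)|\le\varepsilon\qquad\text{whenever } u,v,u+v\in Q. \]
Then there are weights $\alpha$ with $|F(v)-\alpha\cdot v|\le189\varepsilon$ for all $v\in Q$.
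\end{lemma}

\begin{proof}
By scaling, assume $\ell=1$. Apply Theorem \ref{thm:kr} to $\nu(I)=F(\one_I)$ to obtain $\mu$. Since $0\le\nu\le1$ and $\nu([n])=1$,
\[ \sum_i\mu_i^+\le1+45\varepsilon,\qquad\sum_i\mu_i^-\le45\varepsilon,\qquad\sum_i\mu_i\ge1-45\varepsilon. \]
If $\sum_i\mu_i^+\le1$, choose any weights $\alpha\ge\mu^+$. Then $\alpha-\mu$ is nonnegative, with sum at most $45\varepsilon$. Otherwise put $\alpha=\mu^+/\sum_i\mu_i^+$. Then $\alpha-\mu=\mu^--(\mu^+-\alpha)$ is a difference of two nonnegative vectors, each with sum at most $45\varepsilon$. In both cases, $G(v)=F(v)-\alpha\cdot v$ satisfies $|G(\one_I)|\le90\varepsilon$ for all $I$.

The function $G$ is also additive up to $\varepsilon$. In particular $|G(v/2)-G(v)/2|\le\varepsilon/2$. Let $M$ be the supremum of $|G|$ on $[0,1]^n$, which is at most $1$. Every $v\in[0,1]^n$ has the form $\one_I/2+w/2$ with $w\in[0,1]^n$. Hence $M\le45\varepsilon+M/2+2\varepsilon$, that is, $M\le94\varepsilon$. For general $v\in Q$, the identity $v+v^-=v^+$ gives $|G(v)|\le2M+\varepsilon\le189\varepsilon$.
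\end{proof}

In the application of the next proposition, $X_a$ will consist of the profiles near which $g$ takes the value $a$.

\begin{proposition}\label{prop:cover}
Let $m\ge3$, $\eta>0$ and $100\eta\le L<\infty$. Let $X_1,\dots,X_m$ be closed sets of profiles with the following properties.
\begin{enumerate}[\upshape(X1)]
\item Every profile of norm at most $L$ lies in some $X_a$.
\item If $a\ne b$, $x\in X_a$ and $y\in X_b$, then $\min(y_{ab}-x_{ab})\le\eta$.
\item Each $X_a$ contains a profile $z(a)$ of norm at most $L/2+\eta$.
\end{enumerate}
Then there are weights $\alpha$ and $\gamma\in\R^m$ such that
\[ \alpha\cdot x_{ab}+\gamma_{ab}\ge-20000\eta \]
for all $a,b\in[m]$ and all $x\in X_a$ with $\|x\|\le L-90\eta$.
\end{proposition}

\begin{proof}
\emph{Step 1: the offset.} For $\lambda$ in the simplex, let $y(\lambda)$ be the profile in which every player has the vector $L\lambda/\max_a\lambda_a$. It depends continuously on $\lambda$ and has norm at most $L$. Suppose $\lambda_a=0$, and let $\lambda_b$ be a largest coordinate. Then $y(\lambda)_{ba}=L>z(b)_{ba}+\eta$, so $y(\lambda)\notin X_a$ by (X2). Together with (X1), this shows that Theorem \ref{thm:kkm} applies to the sets $K_a=\{\lambda:y(\lambda)\in X_a\}$. We obtain $\gamma\in\R^m$ such that the profile $(-\gamma,\dots,-\gamma)$ lies in every $X_a$. Comparing it with $z(a)$ by (X2) gives $-\gamma_{ab}\le L/2+2\eta$ for all $b\ne a$. Therefore
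\begin{equation}\label{eq:gamma}
\|\gamma\|\le L/2+2\eta.
\end{equation}
Put $Y_a=X_a+(\gamma,\dots,\gamma)$. These sets satisfy (X2), each contains the zero profile, and together they cover all profiles of norm at most $L/2-2\eta$.

\smallskip
\emph{Step 2: the weights.} For $a\ne b$ and $v\in\R^n$, define
\[ f_{ab}(v)=\sup_{x\in Y_a}\min(v-x_{ab}). \]
For $x\in Y_a$ and $y\in Y_b$ we have $\min(v-x_{ab})+\min(-v-y_{ba})\le\min(y_{ab}-x_{ab})\le\eta$. Since the zero profile lies in $Y_a$ and $Y_b$, it follows that
\begin{equation}\label{eq:two}
f_{ab}(v)+f_{ba}(-v)\le\eta\qquad\text{and}\qquad\min v\le f_{ab}(v)\le\max v+\eta.
\end{equation}
By definition, $f_{ab}$ is nondecreasing, $f_{ab}(v+s)=f_{ab}(v)+s$ for scalars $s$, and
\begin{equation}\label{eq:member}
f_{ab}(x_{ab})\ge0\qquad\text{for all } x\in Y_a.
\end{equation}

Let $\ell=L/8$ and $Q=[-\ell,\ell]^n$. For distinct $a,b,c$, and for $u,v,w\in Q$ with $u+v+w=0$, put
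\[ \Phi_{abc}(u,v,w)=f_{ab}(u)+f_{bc}(v)+f_{ca}(w). \]
We claim that
\begin{equation}\label{eq:three}
0\le\Phi_{abc}(u,v,w)\le3\eta.
\end{equation}
Suppose that $\Phi_{abc}(u,v,w)=3s<0$. By \eqref{eq:two}, $s\ge-\ell$. Set
\[ u'=u+s-f_{ab}(u),\qquad v'=v+s-f_{bc}(v),\qquad w'=w+s-f_{ca}(w). \]
These vectors have sum zero and norm at most $3\ell+\eta$. Moreover $f_{ab}(u')=f_{bc}(v')=f_{ca}(w')=s<0$. Define a profile $x$ by $x_a=0$, $x_b=-u'$, $x_c=w'$, and $x_d=-2\eta$ for every other outcome $d$. Then $(x_{ab},x_{bc},x_{ca})=(u',v',w')$, so by \eqref{eq:member}, $x$ lies in none of $Y_a,Y_b,Y_c$. It lies in no other $Y_d$, by (X2), because $0\in Y_a$ and $x_{ad}=2\eta$. But $\|x\|\le3\ell+3\eta\le L/2-2\eta$, so $x$ must lie in one of the sets. This contradiction proves the lower bound in \eqref{eq:three}. The upper bound follows from it, since \eqref{eq:two} gives
\[ \Phi_{abc}(u,v,w)+\Phi_{bac}(-u,-w,-v)\le3\eta. \]

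Put $F=f_{12}-f_{12}(0)$ and $\Phi=\Phi_{123}$. If $u,v,u+v\in Q$, then
\begin{align*}
F(u)+F(v)-F(u+v)={}&\Phi(u,v,-u-v)+\Phi(v,0,-v)\\
&-\Phi(u+v,0,-u-v)-\Phi(0,v,-v).
\end{align*}
By \eqref{eq:three}, Lemma \ref{lem:stable} applies with $\varepsilon=6\eta$. As $f_{12}(0)\le\eta$, it gives weights $\alpha$ with $f_{12}(v)\le\alpha\cdot v+1135\eta$ on $Q$.

The same weights work for all pairs of outcomes. Indeed, for $v\in Q$, combine \eqref{eq:two} with $\Phi_{abc}(v,0,-v)\ge0$ and with $\Phi_{abc}(v,-v,0)\ge0$ to obtain
\[ f_{ac}(v)\le f_{ab}(v)+2\eta\qquad\text{and}\qquad f_{cb}(v)\le f_{ab}(v)+2\eta. \]
Every ordered pair of distinct outcomes is reached from $(1,2)$ by at most three such replacements of one index. Hence $f_{ab}(v)\le\alpha\cdot v+1141\eta$ on $Q$. By \eqref{eq:member}, for $a\ne b$,
\begin{equation}\label{eq:base}
x\in X_a\ \text{ and }\ |x_{ab}+\gamma_{ab}|\le L/8\quad\Longrightarrow\quad\alpha\cdot x_{ab}+\gamma_{ab}\ge-1200\eta.
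\end{equation}

\smallskip
\emph{Step 3: doubling.} Put $\ell_0=L/8$, $\kappa_0=0$, $E_0=1200\eta$, and
\[ \ell_{k+1}=2\ell_k-2\eta,\qquad\kappa_{k+1}=2\kappa_k+6\eta,\qquad E_{k+1}=2E_k+2\eta. \]
We prove the following for $k=0,\dots,4$ and all $a\ne b$:
\begin{equation}\label{eq:induct}
x\in X_a,\quad\|x\|\le L-\kappa_k,\quad|x_{ab}+\gamma_{ab}|\le\ell_k\quad\Longrightarrow\quad\alpha\cdot x_{ab}+\gamma_{ab}\ge-E_k.
\end{equation}
The case $k=0$ follows from \eqref{eq:base}. Assume \eqref{eq:induct} for some $k\le3$, and let $x,a,b$ satisfy its hypotheses for $k+1$. Put $v=x_{ab}+2\eta$, and define a profile $y$ by
\[ y_a=\frac v2,\qquad y_b=-\frac v2,\qquad y_c=\frac{\gamma_a+\gamma_b}{2}-\gamma_c\quad(c\ne a,b). \]
After the offset is added, every other outcome $c$ lies halfway between $a$ and $b$:
\begin{equation}\label{eq:half}
y_{ac}+\gamma_{ac}=y_{cb}+\gamma_{cb}=\tfrac12(v+\gamma_{ab}).
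\end{equation}
This vector has norm at most $(\ell_{k+1}+2\eta)/2=\ell_k$. For $c,d\notin\{a,b\}$, the bound \eqref{eq:gamma} gives
\begin{align*}
|y_{ab}|&\le L-\kappa_{k+1}+2\eta\le L-\kappa_k,\\
|y_{ac}|,\ |y_{bc}|&\le\tfrac12|v|+\|\gamma\|\le L-\tfrac12\kappa_{k+1}+3\eta=L-\kappa_k,\\
|y_{cd}|&\le L/2+2\eta\le L-\kappa_k.
\end{align*}
The last line uses $\kappa_k\le42\eta$. Thus $\|y\|\le L-\kappa_k$, and $y$ lies in one of the sets by (X1). It does not lie in $X_b$, by (X2), since $y_{ab}=x_{ab}+2\eta$. If $y\in X_a$, apply \eqref{eq:induct} to $y$ and the pair $(a,c)$, for any third outcome $c$. If $y\in X_c$ with $c\ne a,b$, apply it to $y$ and the pair $(c,b)$. In both cases, \eqref{eq:half} gives $\alpha\cdot v+\gamma_{ab}\ge-2E_k$. Hence $\alpha\cdot x_{ab}+\gamma_{ab}\ge-E_{k+1}$, which completes the induction.

Now $\kappa_4=90\eta$, $E_4=19230\eta$, and $\ell_4=2L-30\eta\ge L+\|\gamma\|$. So for $k=4$ the third hypothesis in \eqref{eq:induct} follows from the second, and the proposition is proved.
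\end{proof}

\section{Proofs}\label{sec:proofs}

We prove Theorem \ref{thm:many} first and deduce the two-player results from it. Theorem \ref{thm:sharp} is proved by explicit constructions. Put $E=10^5\delta$.

\subsection{Proof of Theorem \ref{thm:many}(a)}

\emph{Case \textup{(H1)} with all outcomes attained.} Suppose that $g(\calT_{R/2})=[m]$. Put $\eta=4\delta$ and $L=R-3\delta$. Since (H1) implies $R\ge2C\delta$, we have $L\ge100\eta$. Let $X_a$ be the closure of
\[ \{x:\ \|x-t\|\le\delta\text{ for some } t\in\calT_{R-2\delta}\text{ with } g(t)=a\}. \]
Density gives (X1). Lemma \ref{lem:sep} gives (X2) for these sets before closure, and (X2) is preserved under closure. Property (X3) holds because $R/2\le L/2+\eta$. Every $t\in\calT_r$ lies in $X_{g(t)}$, and $r\le R-363\delta=L-90\eta$. So Proposition \ref{prop:cover} gives weights and an offset whose loss on $\calT_r$ is at most $80000\delta$.

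\smallskip
\emph{Case \textup{(H1)} in general.} Let $A=g(\calT_r)=g(\calT_{R/2})$. Let $\calU^i$ consist of $\calT^i_r$ together with all $u\in\calT^i$ such that
\[ u_{dc}\le\delta\qquad\text{for all } d\notin A,\ c\in[m]. \]
We claim that $g$ maps $\calU=\prod_i\calU^i$ into $A$. Suppose that $u\in\calU$ and $g(u)=d\notin A$. Replace each $u^i$ outside $\calT^i_r$ by a type $s^i$ within $\delta$ of $3\delta e_d$. Then $\|s^i\|\le4\delta\le r$, and $s^i_{dc}\ge2\delta>u^i_{dc}$ for all $c\ne d$. The new profile lies in $\calT_r$, and it has outcome $d$ by Lemma \ref{lem:pad}. This contradicts $d\notin A$.

Now delete the coordinates outside $A$ from all types in $\calU^i$. The resulting family is $\delta$-dense up to $R$ in $\R^A$. To see this, note that a vector of norm at most $R$ lies in $[0,R]^A$ after a constant is added. Extend it by zeros to $\R^m$. Any type within $\delta$ of the extension belongs to $\calU^i$.

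On these families $g$ is IC with outcome set $A$, and it attains every outcome of $A$ at a profile of norm at most $R/2$. Deleting coordinates does not increase norms. So the previous case gives weights $\alpha$ and $\gamma\in\R^A$ with
\[ \alpha\cdot t_{g(t)b}+\gamma_{g(t)b}\ge-80000\delta\qquad\text{for all } t\in\calT_r,\ b\in A. \]
Setting $\gamma_d=\min_{a\in A}\gamma_a-r$ for $d\notin A$ extends this to all $b\in[m]$. Finally, replace each $\alpha_i$ by $(1-\delta/R)\alpha_i+\delta/(nR)$. The new weights are positive, and $\alpha\cdot t_{ab}$ changes by at most $2\delta$ for $t\in\calT_r$. The loss on $\calT_r$ is therefore at most $E$.

\smallskip
\emph{Case \textup{(H2)}.} Choose $\rho<\infty$ with $g(\calT_\rho)=[m]$. For every large integer $k$, case (H1) with radius $k$ gives weights $\alpha(k)$ and an offset $\gamma(k)$ whose loss on $\calT_{k-C\delta}$ is at most $E$. At a profile in $\calT_\rho$ with outcome $a$, this yields $\gamma(k)_{ab}\ge-E-\rho$ for all $b$. Hence $\|\gamma(k)\|\le E+\rho$. Normalize the first coordinate of $\gamma(k)$ to be zero, and pass to a convergent subsequence of $(\alpha(k),\gamma(k))$. The limit has loss at most $E$ at every $t\in\calT$. \qed

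\begin{remark}\label{rem:roberts}
Suppose that every $\calT^i$ is dense in $\R^m$, that $m\ge3$, and that $g$ is IC and onto. Then (H2) holds for every $\delta>0$. The compactness argument just given, applied as $\delta\to0$, shows that $g$ is an affine maximizer. For $\calT^i=\R^m$ this is Roberts' Theorem.
\end{remark}

\subsection{Proof of Theorem \ref{thm:many}(b)}

Keep the weights and offset from part (a). Fix $i$ and $t^{-i}\in\prod_{j\ne i}\calT^j_r$, and let $h$ be the restriction of $g(\cdot,t^{-i})$ to $\calT^i_r$.

Suppose that $\alpha_i>0$. By part (a), inequality \eqref{eq:nearprice} holds with
\begin{equation}\label{eq:x}
x=-\frac1{\alpha_i}\Big(\sum_{j\ne i}\alpha_jt^j+\gamma\Big),\qquad\varepsilon=\frac E{\alpha_i}.
\end{equation}
By Lemma \ref{lem:tax} and Proposition \ref{prop:price}, some $p\in\R^m$ supports $h$ and has $\|p-x\|\le2\varepsilon+6\delta$. Put $\xi(t^{-i})=\alpha_i(x-p)$. Then $\|\xi(t^{-i})\|\le2E+6\delta\le C\delta$. Also $W(t)+\xi(t^{-i})=\alpha_i(t^i-p)$, and this vector has a largest coordinate at $h(t^i)$.

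Suppose that $\alpha_i=0$. Then $W=W(t)$ does not depend on $t^i$. Put $\xi(t^{-i})_a=\min(E,\max_bW_b-W_a)$. This vector has norm at most $E$. By part (a), every value of $h$ maximizes $W+\xi(t^{-i})$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Take the weights and offset from Theorem \ref{thm:many}. For (a), apply Theorem \ref{thm:many}(b) with $i=1$ and put $\sigma(t^2)=t^2+\xi(t^2)/\alpha_2$.

For (b), boundedness of $\calT^1$ rules out (H2), so both weights are positive. For each $t^2\in\calT^2$, Lemma \ref{lem:tax} gives $p(t^2)\in\R^m$ supporting $g(\cdot,t^2)$ on all of $\calT^1$. Following \cite{LT}, we use these prices to define the new types:
\begin{equation}\label{eq:sigma}
\sigma(t^2)=-\frac{\alpha_1p(t^2)+\gamma}{\alpha_2}.
\end{equation}
Then $\alpha_1t^1+\alpha_2\sigma(t^2)+\gamma=\alpha_1(t^1-p(t^2))$, so \eqref{eq:exact} holds on $\calT$.

Let $t^2\in\calT^2_r$ satisfy $\|\alpha_2t^2+\gamma\|\le\alpha_1r-C\delta$, and define $x$ and $\varepsilon$ by \eqref{eq:x} with $i=1$. Then $\|x\|\le r-C\delta/\alpha_1\le r-\varepsilon-3\delta$. By Proposition \ref{prop:price}, $g(\cdot,t^2)$ takes all $m$ values on $\calT^1_r$. No extension of prices is needed, so the bound in that proposition applies to $p(t^2)$ itself. Therefore
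\[ \alpha_2\|\sigma(t^2)-t^2\|=\alpha_1\|x-p(t^2)\|\le2E+6\delta\le C\delta, \]
as required. \qed

\subsection{Proof of Corollary \ref{cor:whole}}

Formula \eqref{eq:sigma} gives the first assertion for any positive weights and any offset. It also gives the second when $R<5C\delta$, since there is then nothing more to check.

Let $R\ge5C\delta$ and $r=R-C\delta$. For each outcome $a$, choose a profile in $\calT$ in which every type is within $\delta$ of $2\delta e_a$. It has norm at most $3\delta$, and its outcome is $a$ by unanimity. Thus (H1) holds. Take the weights and offset from Theorem \ref{thm:many}. Part (a) of that theorem, applied at these profiles, gives $\|\gamma\|\le E+3\delta\le C\delta$. Number the players so that $\alpha_1\ge1/2\ge\alpha_2$. If $\|t^2\|\le R-5C\delta=r-4C\delta$, then
\[ \|\alpha_2t^2+\gamma\|\le\alpha_1(r-4C\delta)+C\delta\le\alpha_1r-C\delta. \]
Theorem \ref{thm:main}(b) was proved for these same weights and offset, so it gives the result. \qed

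\subsection{Proof of Theorem \ref{thm:sharp}}

For $u\in\Z$, let $\langle u\rangle$ be the type $u^+e_1+u^-e_2$, so that $\langle u\rangle_{12}=u$. Write $\langle u,v\rangle$ for the profile $(\langle u\rangle,\langle v\rangle)$. The first lemma below gives lower bounds on the loss, and the second constructs IC outcome functions.

\begin{lemma}\label{lem:trade}
Let $u$ be a convex combination of vectors $t_{12}$ with $t\in\calT_\rho$ and $g(t)=1$. Let $v$ be a convex combination of vectors $t_{12}$ with $t\in\calT_\rho$ and $g(t)=2$. Then $D(g,\rho)\ge\frac12\min(v-u)$.
\end{lemma}

\begin{proof}
If $\alpha$ and $\gamma$ have loss at most $\varepsilon$ on $\calT_\rho$, then $\alpha\cdot u+\gamma_{12}\ge-\varepsilon$ and $\alpha\cdot v+\gamma_{12}\le\varepsilon$. So $\min(v-u)\le\alpha\cdot(v-u)\le2\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:free}
Let all types be integer vectors. Let $V(t)=\sum_iw_it^i$ with all $w_i>0$, and let $0\le\beta<\sum_iw_i$. Suppose that for every $t$, either $g(t)$ maximizes $V(t)$, or $g(t)=1$ and $V(t)_1\ge\max_bV(t)_b-\beta$. Then $g$ is unanimous. Moreover, $g(\cdot,t^{-i})$ is IC for all $t^{-i}$ whenever $w_i>\beta$.
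\end{lemma}

\begin{proof}
If every player values $a$ strictly above the other outcomes, then $V(t)_{ab}\ge\sum_iw_i>\beta$ for $b\ne a$, so $g(t)=a$. Next fix $i$ with $w_i>\beta$, fix $t^{-i}$, and take types $t(j)$ of player $i$ with distinct outcomes $a_j$. At most one $a_j$ equals $1$. The terms of the other players cancel around the cycle, so
\[ w_i\sum_jt(j)_{a_ja_{j+1}}=\sum_jV(t(j),t^{-i})_{a_ja_{j+1}}\ge-\beta>-w_i. \]
The sum on the left is an integer greater than $-1$, so it is nonnegative. Now apply Theorem \ref{thm:rochet}.
\end{proof}

\begin{proof}[Proof of \textup{(i)}]
Let $g$ maximize $2t^1+3t^2$, choosing outcome $2$ whenever it is a maximizer, with the single exception $g\langle1,-1\rangle=1$. By Lemma \ref{lem:free} with $\beta=1$, $g$ is unanimous and IC. We have $g\langle0,0\rangle=g\langle3,-2\rangle=2$. Apply Lemma \ref{lem:trade} with $u=(1,-1)$ and $v=\frac35(0,0)+\frac25(3,-2)=u+\frac15$.
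\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Let $g$ maximize $Nt^1+t^2$ when $t^1\ne e_1+e_2$, and maximize $Nt^1+t^2+\frac N2e_1$ when $t^1=e_1+e_2$. For each $t^1$, player 2 faces fixed prices, so $g$ is IC for her. By Lemma \ref{lem:free} with $\beta=N/2$, $g$ is unanimous and IC for player 1.

For integers $1\le k<N/2$, we have $g(e_1+e_2,ke_2)=1$ and $g(0,ke_2)=2$. Both of these types of player 1 have $t^1_{12}=0$. So \eqref{eq:exact} forces $\alpha_2\sigma(ke_2)_{12}+\gamma_{12}=0$, which gives
\[ (\sigma(ke_2)-ke_2)_{12}=k-\gamma_{12}/\alpha_2. \]
The extreme values of $k$ differ by at least $N/2-2$. For one of them, the right side has absolute value at least $N/4-1$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Let $g(t)=1$ if $t^1_{12}\ge0$ and $t^2_{12}\ge0$, and let $g(t)=2$ otherwise. Each player either has no influence, or chooses between outcomes $1$ and $2$ at equal prices. So $g$ is IC. With $k=\lfloor N/2\rfloor$, we have $g\langle0,0\rangle=1$ and $g\langle k,-1\rangle=g\langle-1,k\rangle=2$. Averaging the last two profiles in Lemma \ref{lem:trade} gives $D(g,N/2)\ge(k-1)/4\ge(N-3)/8$.
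\end{proof}

\begin{proof}[Proof of \textup{(iv)}]
Let $g(t)=1$ if $t^1=Ne_1$, and otherwise let $g(t)$ be the smallest index $b$ in $\argmax t^2$. This function is unanimous, and it is IC for player 2. For player 1, it is constant if $b=1$, and is otherwise supported by the prices $p_1=N$, $p_b=0$. We have $g\langle N,-N\rangle=g\langle-N,1\rangle=1$ and $g\langle0,-1\rangle=2$. Apply Lemma \ref{lem:trade} with $u=\frac13(N,-N)+\frac23(-N,1)$ and $v=(0,-1)$. Here $\min(v-u)=(N-5)/3$.
\end{proof}

\begin{proof}[Proof of \textup{(v)}]
The construction adapts an example of Meyer-ter-Vehn and Moldovanu, reproduced in \cite[\S2.1]{MS}. Put
\[ k=\lfloor(2\theta-1)N/8\rfloor,\qquad V(t)=t^1+t^2-(N+4k+1)e_3. \]
Let $g(t)=1$ if $t^1_{12}\ge N-4k$, and otherwise let $g(t)$ be the smallest index in $\argmax V(t)$.

For fixed $t^1$, the function is constant or maximizes $V$, so it is IC for player 2. Now fix $t^2$. Suppose first that $t^2_{21}\le N-4k$. If $t^1_{12}\ge N-4k$, then $V(t)_{12}\ge0$. Also $t^1_{31}=t^1_{32}-t^1_{12}\le4k$, so $V(t)_{31}<0$. Hence $g(\cdot,t^2)$ always maximizes $V$, and it is IC. Suppose instead that $t^2_{21}>N-4k$. Then $t^2_{32}<4k$, so $V(t)_{32}<0$ for every $t^1$. If $t^1_{12}<N-4k$, then also $V(t)_{12}<0$, and $g(t)=2$. So $g(\cdot,t^2)$ is supported by the prices $p_1=N-4k$, $p_2=0$. Thus $g$ is IC.

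For large $N$, the outcomes $1,2,3$ occur when both players have type $e_1$, $e_2$, $\lfloor\theta N\rfloor e_3$, respectively. Moreover
\[ g\langle N-4k,\,2k-N\rangle=g\langle3k-N,\,N-3k\rangle=1,\qquad g\langle-1,-1\rangle=2. \]
The first two difference vectors have average $(-k/2,-k/2)$. Lemma \ref{lem:trade} gives $D(g,N-2k)\ge(k-2)/4$. So $c=(2\theta-1)/64$ works for large $N$.
\end{proof}

\begin{proof}[Proof of \textup{(vi)}]
Let $w=(3,4,5)$ and $\Lambda=\{u\in\Z^3:w\cdot u\in\{0,-1\}\}$. For $u\in\Lambda$ and $\epsilon\in\{0,1\}^3$, let $t(u,\epsilon)$ be the profile in which player $i$ has type $\langle u_i\rangle+\epsilon_i(e_1+e_2)$. These profiles are distinct. At $t(u,\epsilon)$, let $g$ choose outcome $1$ if $\epsilon_1+\epsilon_2+\epsilon_3$ is even, and outcome $2$ if it is odd. Elsewhere, let $g$ maximize $V(t)=\sum_iw_it^i$. At $t(u,\epsilon)$, outcome $2$ maximizes $V$ and outcome $1$ is within $1$ of the maximum. By Lemma \ref{lem:free}, $g$ is unanimous and IC.

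Suppose that $g(t)\in\argmax(\sum_i\alpha_i\sigma^i(t^i)+\gamma)$ for all $t$, and fix $u\in\Lambda$. At $t=t(u,\epsilon)$, the number $\sum_i\alpha_i\sigma^i(t^i)_{12}+\gamma_{12}$ is nonnegative for the four even $\epsilon$ and nonpositive for the four odd $\epsilon$. Each value of each $\epsilon_i$ occurs twice in each group, so the two groups have the same sum. Hence all eight numbers vanish. With $\varphi_i(x)=\alpha_i\sigma^i(\langle x\rangle)_{12}$, we obtain
\begin{equation}\label{eq:lattice}
\varphi_1(u_1)+\varphi_2(u_2)+\varphi_3(u_3)=-\gamma_{12}\qquad\text{for all } u\in\Lambda.
\end{equation}

Let $\{i,j,k\}=\{1,2,3\}$. Adding $w_j$ to $u_i$ and subtracting $w_i$ from $u_j$ preserves $\Lambda$. So, if some $u\in\Lambda$ has $(u_i,u_j)=(x,y)$, then
\[ \psi(x):=\varphi_i(x+w_j)-\varphi_i(x)=\varphi_j(y)-\varphi_j(y-w_i). \]
The entries of $w$ are pairwise coprime. Choose $q$ with $w_iq\equiv-1\pmod{w_k}$. Given $x\in\Z$, choose $y$ with $w_ix+w_jy\equiv0\pmod{w_k}$. Each of the pairs $(x,y)$, $(x+q,y)$ and $(x+w_k,y)$ then extends to a point of $\Lambda$. Thus $\psi$ has the coprime periods $q$ and $w_k$, so it is constant.

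It follows that $\varphi_i(x+1)-\varphi_i(x)$ has period $w_j$. By symmetry it also has period $w_k$, so it equals a constant $c_i$. Since $0\in\Lambda$, equation \eqref{eq:lattice} gives $\sum_ic_iu_i=0$ on $\Lambda$. But $\Lambda$ contains the linearly independent vectors $(4,-3,0)$, $(5,0,-3)$ and $(1,-1,0)$. Hence every $\varphi_i$ is constant. For a player with $\alpha_i>0$, the quantity $(\sigma^i(\langle x\rangle)-\langle x\rangle)_{12}=\varphi_i(0)/\alpha_i-x$ is therefore unbounded.
\end{proof}

\section{Summary}\label{sec:summary}

We have given a quantitative answer to the perturbed Roberts' problem under hypothesis (H). For two players, the perturbation in the theorem of Lin and Tran can be taken, on $\calT_r$, to have weighted size $O(\delta)$, whether the type spaces are finite or continuous. For more players, a joint perturbation of the same size suffices, while separate perturbations may not.

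Two questions remain. The first is the best constant in Theorem \ref{thm:many}(a), which our results place between $1/10$ and $10^5$. A much smaller constant, together with a thinner boundary layer, would make the theorem informative on grids of moderate size. The second concerns the shape of the domain. Lemma \ref{lem:sep} uses the fact that, within a tropical ball, any two outcomes can be raised together above the others. This fails in many auction domains. It would be interesting to know which convex domains have the property that IC outcome functions on their $\delta$-dense subsets are, away from the boundary, within $O(\delta)$ of IC outcome functions on the whole domain.

\end{document}
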